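# Support Selection for Slowly Varying Regression: Tight Approximation Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of features at the vertices of a similarity graph under the three budgets of slowly varying sparse regression. These bound the number of features at each vertex (by $k$), the number of features overall, and the number of support changes along edges. We determine what fraction of the best additive gain a polynomial-time algorithm can collect while meeting all three budgets exactly. On arbitrary graphs the answer is $1-\sqrt{\ln k/k}+O(1/\sqrt k)$. On chains and planar graphs the logarithm disappears, and the answer is $1-\Theta(1/\sqrt k)$. More generally, on graphs with no $K_h$ minor it is $1-\Theta\big(\sqrt{\ln(2+\min\{k,\ln h\})/k}\big)$. Each guarantee comes from rounding the natural linear relaxation, and each is matched by both an integrality gap and an NP-hardness result.

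## 1. Introduction

Bertsimas, Digalakis, Li and Skali Lami (2021) fit one sparse regression at every vertex of a graph and limit how much the supports differ between neighbors. The graph is a chain for temporal data and an adjacency graph of regions for spatial data. To warm-start their exact method, they score each vertex-feature pair, solve a linear program over the sparsity constraints, and round the result. They note that this program is not integral, although its solutions are nearly integral in their experiments. Their analysis of the rounding concerns feasibility and running time.

We ask how much of the value of this program can be kept, and whether the answer depends on the graph. Without a limit on support changes the graph plays no role, and a fraction of order $1/\sqrt k$ is lost. We show that the limit makes the problem strictly harder on general graphs, but costs only a constant factor in the loss on chains and planar graphs.

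### 1.1. Support Selection under Three Budgets: A Formulation

We are given a graph $G=([T],E)$, features $d\in[D]$, gains $g_d^t\ge0$, and integer budgets $1\le K_L\le K_G$ and $K_C\ge0$. Throughout, $k=K_L$. The *support selection problem* is to maximize $g(z)=\sum_{t,d}g_d^tz_d^t$ over $z\in\{0,1\}^{T\times D}$ subject to

$$
\sum_d z_d^t\le k\ \ \forall t,\qquad
\operatorname{glob}(z):=\sum_d\max_t z_d^t\le K_G,\qquad
\operatorname{chg}(z):=\sum_{st\in E}\|z^s-z^t\|_1\le K_C. \tag{1}
$$

We write OPT for the optimal value, and LP for the optimal value over $z\in[0,1]^{T\times D}$. We identify a binary $z$ with its supports $S^t=\{d:z_d^t=1\}$.

With the local constraints written as equalities, this is the problem inside the heuristic of Bertsimas et al. With $g_d^t=(\beta_d^t)^2$, it is Euclidean projection of a coefficient array $\beta$ onto their model. It is also their full regression problem when the designs are orthogonal and there is no smoothing penalty (Section 6).

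We use two terms.

- A *$\rho$-approximation* is a randomized algorithm that runs in expected polynomial time and returns a feasible binary solution of expected gain at least $\rho\cdot\mathrm{LP}$.
- For fixed $k$ and a class of graphs, $\rho$ is a *barrier* if two statements hold for instances with gains in $\{0,1\}$. First, some instance has $0<\mathrm{OPT}\le\rho\cdot\mathrm{LP}$. Second, given an instance and $V>0$, it is NP-hard to distinguish $\mathrm{OPT}\ge V$ from $\mathrm{OPT}\le\rho V$.

A barrier therefore limits every efficient algorithm, whichever relaxation it uses, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

### 1.2. Contributions and Outline

Put $L(k,h)=\ln(2+\min\{k,\ln h\})$. The table gives the smallest achievable loss $1-\rho$.

| Setting | Optimal loss | Source |
|---|---|---|
| No change budget, 0/1 gains | $k^ke^{-k}/k!\sim1/\sqrt{2\pi k}$ | Barman et al. (2020, 2021) |
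| Chains, trees, planar graphs | $\Theta(1/\sqrt k)$ | Theorems 2 and 4 |
| No $K_h$ minor | $\Theta\big(\sqrt{L(k,h)/k}\big)$ | Theorems 2 and 4 |
| Arbitrary graphs | $\sqrt{\ln k/k}+O(1/\sqrt k)$ | Theorems 1 and 3 |

- On the *algorithmic* side, we round the relaxation without exceeding any budget. The loss is independent of $T$, $D$, $K_G$ and $K_C$.
- On the *structural* side, we show that the loss is controlled by how well the graph splits into clusters of small diameter.
- On the *complexity* side, we prove matching barriers. On arbitrary graphs they match in the leading constant.

Section 2 sets up the rounding framework. Sections 3 and 4 apply it to general and to minor-free graphs. Section 5 gives the barriers, and Section 6 returns to regression. The technical proofs are in Appendix A.

### 1.3. Relevant Literature: Structured Support Selection

With 0/1 gains and no change budget, Problem (1) is maximum $k$-multi-coverage. Barman, Fawzi, Ghoshal and Gürpınar (2020) obtained the ratio $1-k^ke^{-k}/k!$ for it. Barman, Fawzi and Fermé (2021) proved that beating this ratio is NP-hard, extending Feige (1998). These are the closest tight results. Our reduction uses their label cover problem and a product form of their partition gadget. We add a graph on the gadget and analyze its cuts, which is what yields hardness beyond their ratio.

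Hegde, Indyk and Schmidt (2015) approximate the projection onto supports that move along a chain with bounded earth mover's distance, while exceeding the budgets. Huang, Jin, Li and Wang (2017) obtain a constant factor within the budgets. That model has a different movement cost and no global sparsity constraint. Heeger et al. (2019) study global change budgets in parameterized complexity. We know of no earlier approximation guarantee for the three constraints in (1) together.

### 1.4. Relevant Literature: Rounding with Few Changes

Our trimming step is a form of contention resolution (Chekuri, Vondrák and Zenklusen 2014). The nearest work is by Feldman, Kehne, Levin and Sarkar (2026), who treat online sequences and more general constraints. For partition matroids they keep a fraction $1-1/e$ of the value and multiply the number of changes by 4. For $k$-fold matroid unions they keep $1-O(\sqrt{\log k/k})$, with a multiplier that grows polynomially in $k$. Correlated sampling on the hypersimplex preserves marginals and multiplies changes by a constant (Anari, Haqi and Ma 2026; Cesari and Colomboni 2026), but these guarantees do not cover the union of supports. We need a multiplier of $1+o(1)$, and we need the budgets to hold in every outcome.

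Several of our ingredients are known. Sampling with one threshold per feature is used by Bhattacharya et al. (2023). Leaving capacity unused so that overflows are rare goes back to Raghavan and Thompson (1987), and appears at the scale $\sqrt{k\ln k}$ in Hajiaghayi, Kleinberg and Sandholm (2007). Section 4 combines chaining (Dudley 1967) with random partitions (Klein, Plotkin and Rao 1993), in the spirit of the Lipschitz extension method of Lee and Naor (2005).

## 2. A Rounding Framework

We sample supports, trim them to fit the local budget, and then repair the other two budgets. We begin with the last step. Define the relative excess

$$
\operatorname{exc}(S)=\frac{(\operatorname{glob}(S)-K_G)_+}{K_G}+\frac{(\operatorname{chg}(S)-K_C)_+}{K_C}.
$$

When $K_C=0$, we only encounter solutions with $\operatorname{chg}(S)=0$, and we read $0/0$ as $0$.

**Lemma 1.** *Given $S$ with $|S^t|\le k-1$ for all $t$, one can compute in polynomial time a feasible solution of gain at least $g(S)-\operatorname{exc}(S)\cdot\mathrm{LP}$.*

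It therefore suffices to make the expected excess small. Plain independent sampling does not do this, because a few features may account for most of the changes. However, a feature that is selected at *every* vertex causes no changes and loses no gain. We extend about $\sqrt k$ of the most costly features to the whole graph, and this provides enough concentration for the rest.

**Lemma 2.** *Let $z$ be feasible for the relaxation. Let $r=\lceil\sqrt k\rceil$, let $a\ge0$ be an integer, and suppose that $\varepsilon=(a+r+1)/k\le1$. One can sample in polynomial time independent sets $A_1,\dots,A_D\subseteq[T]$, with explicit distributions, such that the supports $R^t=\{d:t\in A_d\}$ satisfy*

$$
\Pr[d\in R^t]\ge(1-\varepsilon)z_d^t,\qquad \mathbb E|R^t|\le k-1-a,\qquad \mathbb E\operatorname{chg}(R)\le K_C,\qquad \mathbb E\operatorname{exc}(R)\le\frac3{4\sqrt k}.
$$

We call $a$ the *reserve*, and we give each edge the length $\ell_{st}=\mathbb E|R^s\triangle R^t|$.

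**Definition 1.** An *$\eta$-trimming* is a randomized rule, running in expected polynomial time, that chooses $S^t\subseteq R^t$ with $|S^t|\le k-1$ such that, for all $t$, $d$ and $st\in E$,

$$
\Pr[d\in R^t\setminus S^t]\le\eta\Pr[d\in R^t],\qquad
\mathbb E\big(|S^s\triangle S^t|-|R^s\triangle R^t|\big)_+\le\eta\,\ell_{st}.
$$

> **Algorithm 1 (Sample, trim and repair).**
> 1. Find an optimal solution $z$ of the relaxation.
> 2. Sample $R$ with reserve $a$, as in Lemma 2.
> 3. Apply an $\eta$-trimming to obtain $S$.
> 4. Return the solution that Lemma 1 computes from $S$.

**Proposition 1.** *Algorithm 1 is a $\big(1-\varepsilon-2\eta-\tfrac3{4\sqrt k}\big)$-approximation.*

It remains to find the smallest reserve that allows $\eta=O(1/\sqrt k)$.

## 3. An Algorithm for General Similarity Graphs

The simplest rule keeps the $k-1$ features of smallest index in $R^t$, or all of them if there are fewer. A feature entering a full support then evicts another, so one change becomes two. The reserve must make full supports rare.

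**Lemma 3.** *With reserve $a=\lceil\sqrt{k\ln k}\rceil$, this rule is a $k^{-1/2}$-trimming.*

**Theorem 1.** *On arbitrary graphs, support selection has a $\big(1-\frac{\sqrt{\ln k}+5}{\sqrt k}\big)$-approximation.*

This bound is vacuous for small $k$. A cruder argument covers that range.

**Proposition 2.** *For every $k\ge1$, support selection has a $\frac1{28}$-approximation.*

## 4. An Algorithm for Temporal and Spatial Graphs

With a reserve of order $\sqrt k$, supports can overflow with constant probability. To avoid evictions, we drop a number of features that covers the overflow but varies slowly along the graph. We build this number from random partitions at several scales.

**Definition 2.** A graph is *$\alpha$-decomposable* if, for all edge lengths $\ell\ge0$ and all $\Delta>0$, one can sample in expected polynomial time a partition of its vertices with two properties. Any two vertices of a cluster are at shortest-path distance at most $\Delta$ in the graph, and each edge $st$ is cut with probability at most $\alpha\ell_{st}/\Delta$.

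Conroy and Filtser (2025, Theorems 2, 4 and 5) construct, for every weighted graph with no $K_h$ minor, a random partition into clusters of diameter at most $\Delta$. In it, each ball of radius $\gamma\Delta$ lies within one cluster with probability at least $e^{-O(\gamma\log h)}$, for all $\gamma$ up to an absolute constant. Such graphs are therefore $O(\log h)$-decomposable. Indeed, the required bound is trivial for longer edges, and edges of length zero can be contracted first.

**Lemma 4.** *There is an absolute constant $k_0$ with the following property. If $k\ge k_0$ and $G$ is $\alpha$-decomposable with $3\le\alpha\le k$, then some reserve $a=O(\sqrt{k\ln\alpha})$ admits a $(26/\sqrt k)$-trimming.*

**Theorem 2.** *There is an absolute constant $C$ such that, for all $k\ge1$ and $h\ge3$, support selection on graphs with no $K_h$ minor has a $\big(1-C\sqrt{L(k,h)/k}\big)$-approximation.*

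Chains and trees have no $K_3$ minor, and planar graphs have no $K_5$ minor. For all of them the loss is $O(1/\sqrt k)$.

## 5. The Matching Barriers

**Label cover.** An instance has a set $U$ of variables, alphabets $\Sigma$ and $\Gamma$, and a list of constraints. A constraint $e$ consists of $q$ distinct variables $v_1,\dots,v_q$ and maps $\pi_{e,j}:\Sigma\to\Gamma$. Every variable occurs in equally many constraints. A labeling $\sigma:U\to\Sigma$ satisfies $e$ *strongly* if all the values $\pi_{e,j}(\sigma(v_j))$ agree, and *weakly* if two of them agree.

A YES instance has a labeling that strongly satisfies every constraint. In a NO instance, no labeling weakly satisfies more than a fraction $\delta$ of the constraints. For all fixed $q\ge2$ and $\delta>0$, there is a constant alphabet size $|\Gamma|$ for which distinguishing the two is NP-hard (Barman, Fawzi and Fermé 2021, Proposition 3.2). We set

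$$
q=2k^2,\qquad p=\frac kq=\frac1{2k},\qquad \delta=(8k)^{-3}q^{-2}.
$$

**Features and gains.** The features are the pairs in $U\times\Sigma$, and $K_G=|U|$. Let $\Omega$ be the family of $k$-subsets of $[q]$. Each vertex carries a constraint $e$ and a *point* $x\in\Omega^\Gamma$. The feature $(v_j,\sigma)$ is *useful* at that vertex if $j\in x_{\pi_{e,j}(\sigma)}$. We call $\pi_{e,j}(\sigma)$ its *coordinate*. Useful features have gain 1, and all others have gain 0.

**Graphs.** We use two graphs, both of polynomial size for fixed $k$.

- The *Hamming graph* has vertices $(e,x)$. Two vertices are adjacent if they have the same $e$ and their points differ in exactly one coordinate. Its *directions* are the elements $i\in\Gamma$, and direction $i$ *owns* coordinate $i$. From a vertex $t$ we obtain $t^i$ by redrawing $x_i$ uniformly.
- The *cube graph* of dimension $m\le k$ has vertices $(e,x^0,x^1,\psi,\omega)$, where $x^0,x^1\in\Omega^\Gamma$, $\psi:\Gamma\to[m]$ and $\omega\in\{0,1\}^m$. The point of this vertex is given by $x_\gamma=x_\gamma^{\omega_{\psi(\gamma)}}$. Direction $i\in[m]$ owns the coordinates in $\psi^{-1}(i)$, and $t^i$ is obtained by flipping $\omega_i$. The edges are the pairs $tt^i$, so every component is an $m$-cube.

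From now on $t$ is a uniformly random vertex. In both graphs $t^i$ is also uniform. Its point is distributed as the point of $t$ with the coordinates owned by $i$ redrawn independently. The quantity $\frac12\sum_i\mathbb E\|z^t-z^{t^i}\|_1$ is a fixed positive multiple of $\operatorname{chg}(z)$.

Let $K_C$ be the sum of $|x_\gamma\triangle x'_\gamma|$ over all edges, where $x,x'$ are the points at the two ends and $\gamma$ is any fixed coordinate. Two independent uniform members of $\Omega$ differ in $2k(1-p)$ elements on average. Hence the change budget reads

$$
\tfrac12\sum_i\mathbb E\|z^t-z^{t^i}\|_1\le k(1-p). \tag{2}
$$

**Lemma 5.** *For both graphs, every YES instance gives $\mathrm{OPT}=kT$, and some NO instance gives $\mathrm{LP}=kT$.*

To prove that $\rho$ is a barrier, it thus suffices to show that every NO instance gives $\mathrm{OPT}\le\rho kT$.

Fix a NO instance and a feasible solution $S$, with global support $\mathcal G=\bigcup_tS^t$. Let $N(t)$ count the features of $\mathcal G$ that are useful at $t$. Let $W(t)$ count those among them that are not selected at $t$; we call $W$ the *waste*. Let $\Lambda(t)\ge0$ be $k$ minus the gain at $t$. Then

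$$
W(t)=N(t)-k+\Lambda(t),\qquad \Lambda:=\mathbb E\Lambda(t)=k-g(S)/T. \tag{3}
$$

Call a constraint *good* if no two features of $\mathcal G$ on distinct variables of that constraint have the same coordinate.

**Lemma 6.** *All but a fraction $1/(4k)$ of the constraints are good, and $\mathbb EW\le\Lambda$. These two facts do not use the change budget. Under (2), moreover,*

$$
I:=\tfrac12\sum_i\mathbb E|W(t)-W(t^i)|\le3\Lambda .
$$

In words, following the useful features consumes almost the whole change budget, so the waste must be nearly constant. On a good constraint, however, $N$ fluctuates like a sum of independent variables, and the waste must rise wherever $N$ is large. The next inequality measures the cost of that rise.

**Lemma 7.** *Let $\xi\in\{0,1\}^n$ have independent entries with a common mean $p_0\in(0,1)$. For $F:\{0,1\}^n\to\mathbb R$, let $\nabla_cF$ be the difference between its values at $\xi_c=1$ and at $\xi_c=0$. Then, for $1\le j\le n$,*

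$$
p_0\sum_c\mathbb E|\nabla_cF|\ \ge\ j\Pr[|\xi|=j]\,\Big(\mathbb E\big[F\,\big|\,|\xi|=j\big]-\mathbb EF\Big).
$$

Applying Lemmas 6 and 7 to the two graphs gives the barriers.

**Theorem 3.** *For all sufficiently large $k$, the ratio $1-\frac{\sqrt{\ln k}-5}{\sqrt k}$ is a barrier on arbitrary graphs.*

**Theorem 4.** *For every $k\ge1$, the ratio $1-\frac1{28\sqrt k}$ is a barrier on chains. There is an absolute constant $c>0$ such that, for all $k\ge1$ and $h\ge3$, the ratio $1-c\sqrt{L(k,h)/k}$ is a barrier on graphs with no $K_h$ minor.*

The solutions in Lemma 5 meet the local constraints with equality, so both theorems also hold for the equality version of (1).

## 6. Discussion of the Regression Problem

Bertsimas et al. minimize

$$
\sum_t\|y^t-X^t\beta^t\|^2+\lambda_\beta\sum_t\|\beta^t\|^2+\lambda_\delta\sum_{st\in E}\|\beta^s-\beta^t\|^2
=\sum_t\|y^t\|^2-2\mu^\top\beta+\beta^\top Q\beta,
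$$

where $Q\succ0$ and $\beta$ vanishes outside a binary $z$ satisfying (1). For fixed $z$, the best improvement over the zero model is $\Psi(z)=\mu_z^\top(Q_{zz})^{-1}\mu_z$. Let $\kappa$ be the condition number of $Q$ after scaling it to have unit diagonal.

**Corollary 1.** *A $\rho$-approximation, applied to the gains $g_d^t=(\mu_d^t)^2/Q_{(t,d),(t,d)}$, returns a feasible $z$ with $\mathbb E\Psi(z)\ge(\rho/\kappa)\max\Psi$. The NP-hardness statements of Theorems 3 and 4 hold for maximizing $\Psi$, already when $\kappa=1$.*

The table in Section 1.2 therefore gives the approximability of the regression problem itself, measured by $\Psi$, for orthogonal designs and $\lambda_\delta=0$. We do not claim that the dependence on $\kappa$ is optimal.

## 7. Conclusion

The linear relaxation of the three sparsity constraints can be rounded with a loss that vanishes as the local budget grows. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient method has a loss of smaller order. Limiting support changes multiplies the optimal loss by $(1+o(1))\sqrt{2\pi\ln k}$ on arbitrary graphs, and by only a constant on chains and planar graphs.

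These are worst-case results, and we have not optimized the constants. In particular, Theorem 3 is informative only for very large $k$. The exact threshold for small $k$ and the leading constant on chains remain open.

## Appendix A. Technical Proofs

For $A\subseteq[T]$, let $\partial A$ be the number of edges with exactly one end in $A$. If each feature $d$ is selected on the vertex set $A_d$, then the number of changes is $\sum_d\partial A_d$.

### A.1. Proof of Lemma 1

Let $\gamma=1/(1+\operatorname{exc}(S))$. The indicator of $S$ multiplied by $\gamma$ is feasible for the relaxation, so $\gamma g(S)\le\mathrm{LP}$. Hence

$$
\gamma g(S)=g(S)-\operatorname{exc}(S)\,\gamma g(S)\ge g(S)-\operatorname{exc}(S)\,\mathrm{LP}.
$$

For each feature used by $S$, let $v_d$ be its total gain and $c_d$ its number of changes. Find an optimal vertex $x$ of

$$
\max\Big\{\sum_d v_dx_d:\ \sum_dx_d\le K_G,\ \sum_dc_dx_d\le K_C,\ 0\le x\le1\Big\}.
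$$

Its value is at least $\gamma g(S)$. It has at most two fractional entries. If it has two, then the first constraint is tight and they sum to 1. So the fractional entries always sum to at most 1.

Keep the features with $x_d=1$ as they are. If there are fractional entries, take the one with the largest $v_d$ and select that feature at every vertex. Delete all other features. The result has gain at least $\sum_dv_dx_d$ and at most $K_C$ changes. It uses at most $\lceil\sum_dx_d\rceil\le K_G$ features, and at most $k$ at each vertex. ∎

### A.2. Proof of Lemma 2

Give $[D]\times[0,1)$ the product of counting measure and Lebesgue measure, and let $A(d,\theta)=\{t:(1-\varepsilon)z_d^t>\theta\}$. The integral of $\partial A(d,\theta)$ is $(1-\varepsilon)\operatorname{chg}(z)\le K_C$.

If the pairs $(d,\theta)$ with positive boundary have measure at most $r$, let $H$ consist of all of them. Otherwise let $H$ be a set of measure $r$ on which the boundary is largest. In this second case, let $\tau>0$ be the smallest boundary in $H$, so that all boundaries outside $H$ are at most $\tau$.

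Draw independent uniform thresholds $\theta_d$. Set $A_d=[T]$ if $(d,\theta_d)\in H$, and $A_d=A(d,\theta_d)$ otherwise. Each feature has at most $T+1$ level sets, so this takes polynomial time. By construction, $\Pr[t\in A_d]\ge(1-\varepsilon)z_d^t$ and $\mathbb E|R^t|\le(1-\varepsilon)k+r=k-1-a$. Since $\partial[T]=0$, we also have $\mathbb E\operatorname{chg}(R)\le K_C$.

Only nonempty sets were enlarged. Thus $P=\operatorname{glob}(R)$ is a sum of independent Bernoulli variables with $\mathbb EP\le K_G$, and

$$
\mathbb E(P-K_G)_+\le\tfrac12\mathbb E|P-\mathbb EP|\le\tfrac12\sqrt{K_G}\le\frac{K_G}{2\sqrt k}.
$$

Let $Y=\operatorname{chg}(R)$. In the first case $Y=0$. In the second, $Y$ is a sum of independent terms in $[0,\tau]$ with $\mathbb EY\le K_C-r\tau$, so $\operatorname{Var}Y\le\tau K_C$. The inequality $(y-b)_+\le y^2/(4b)$, valid for $b>0$, gives

$$
\mathbb E(Y-K_C)_+\le\mathbb E(Y-\mathbb EY-r\tau)_+\le\frac{\tau K_C}{4r\tau}\le\frac{K_C}{4\sqrt k}.\qquad∎
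$$

### A.3. Proof of Proposition 1

Lemma 2 and Definition 1 give $\mathbb Eg(S)\ge(1-\varepsilon-\eta)\mathrm{LP}$. We have $\operatorname{glob}(S)\le\operatorname{glob}(R)$, and

$$
\mathbb E(\operatorname{chg}(S)-\operatorname{chg}(R))_+\le\eta\sum_{st\in E}\ell_{st}\le\eta K_C.
$$

Hence $\mathbb E\operatorname{exc}(S)\le\frac3{4\sqrt k}+\eta$. Now apply Lemma 1. ∎

### A.4. Proofs of Lemma 3 and Theorem 1

The size $|R^t\setminus\{d\}|$ is a sum of independent Bernoulli variables with total mean at most $k-1-a$. It is independent of $A_d$. Let $\mathcal E_{t,d}$ be the event that it is at least $k-1$. By the Chernoff bound,

$$
\Pr[\mathcal E_{t,d}]\le\exp\Big(-\frac{a^2}{2(k-1-a)+a}\Big)\le e^{-a^2/(2k)}\le k^{-1/2}.
$$

A feature $d\in R^t$ is dropped only on $\mathcal E_{t,d}$. This proves the first condition of Definition 1.

Adding one feature to a set changes its trimmed version in one element if the set had at most $k-2$ members, and in at most two elements otherwise. Pass from $R^s$ down to $R^s\cap R^t$ and then up to $R^t$, one feature at a time. This gives

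$$
|S^s\triangle S^t|\le|R^s\triangle R^t|+\sum_{d\in R^s\setminus R^t}\mathbf 1_{\mathcal E_{s,d}}+\sum_{d\in R^t\setminus R^s}\mathbf 1_{\mathcal E_{t,d}}.
$$

By independence, the two sums have total expectation at most $k^{-1/2}\ell_{st}$. This proves Lemma 3.

For Theorem 1 we may assume that the stated ratio is positive, so $k>25$. Then $\varepsilon\le(\sqrt{k\ln k}+\sqrt k+3)/k\le(\sqrt{\ln k}+1.6)/\sqrt k<1$. The other terms of Proposition 1 add $2.75/\sqrt k$. ∎

### A.5. Proof of Proposition 2

Let $g_{\max}=\max_d\sum_tg_d^t$. Selecting the best single feature everywhere is feasible and gains $g_{\max}$.

Consider the level sets $\{t:z_d^t>\theta\}$ of an optimal fractional $z$. Those with boundary above $K_C/4$ have total measure at most 4. Replace them by the empty set, which loses at most $4g_{\max}$ in expected gain. Independently for each $d$, let $A_d$ be a random level set with probability $1/12$, and empty otherwise. Let $S^t$ consist of the $k$ features of smallest index in $R^t$, or all of them if there are fewer. As in A.4, $\operatorname{chg}(S)\le2\operatorname{chg}(R)$. Discard $S$ if it is infeasible.

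Condition on any value of $A_d$ that contains $t$. By Markov's inequality, the other features

- occupy at least $k$ places at $t$ with probability at most $1/12$;
- include at least $K_G$ nonempty sets with probability at most $1/12$;
- have total boundary above $K_C/4$ with probability at most $1/3$.

So, with probability at least $1/2$, $S$ is feasible and $d\in S^t$. The expected gain is therefore at least $(\mathrm{LP}-4g_{\max})/24$. The larger of this quantity and $g_{\max}$ is at least $\mathrm{LP}/28$. ∎

### A.6. Proof of Lemma 4

*Parameters.* Let $J=\lceil\log_4\sqrt k\rceil$. For $0\le i\le J$, put

$$
\Delta_i=k4^{-i},\qquad u_i=\sqrt{\ln\alpha+2i},\qquad a_i=3u_i\sqrt{\Delta_i},\qquad \lambda_i=u_i/\sqrt{\Delta_i}.
$$

Take $a=\lceil\sum_ia_i\rceil=O(\sqrt{k\ln\alpha})$. We have $\Delta_i\ge\sqrt k/4$ and $1\le u_i^2=O(\ln k)$. So, for $k\ge k_0$, all $\lambda_i\le1/2$ and $\varepsilon\le1$.

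*Covering the overflow.* For each $1\le i\le J$, draw a partition at scale $\Delta_i$ for the lengths $\ell$, independently of $R$. Let $c_i(t)$ be the smallest vertex in the cluster of $t$. Write $\bar N(t)=|R^t|-\mathbb E|R^t|$, and define

$$
Y_0^t=\bar N(c_1(t)),\qquad Y_i^t=\bar N(c_{i+1}(t))-\bar N(c_i(t))\ \ (1\le i<J),\qquad Y_J^t=\bar N(t)-\bar N(c_J(t)).
$$

These terms sum to $\bar N(t)$. Put

$$
\phi_i^t=(Y_i^t-a_i)_+,\qquad b^t=\Big\lfloor\vartheta+\sum_i\phi_i^t\Big\rfloor,
$$

where $\vartheta$ is an independent uniform variable on $[0,1)$, shared by all vertices. Since $\sum_i\phi_i^t\ge\bar N(t)-a\ge|R^t|-(k-1)$, and the last quantity is an integer,

$$
b^t\ge|R^t|-(k-1). \tag{4}
$$

*Tail bounds.* Fix the partitions. Then $Y_i^t$ is a sum of independent centered terms, one for each feature, each of absolute value at most 2. For any vertices $v,v'$, we have $\operatorname{Var}\bar N(v)\le k$ and

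$$
\operatorname{Var}(\bar N(v)-\bar N(v'))\le\mathbb E|R^v\triangle R^{v'}|\le\operatorname{dist}_\ell(v,v').
$$

Therefore $\operatorname{Var}Y_i^t\le2\Delta_i$. Use $e^y\le1+y+y^2$ for $|y|\le1$, and bound the term of one feature $d$ by 2. This yields

$$
\mathbb E\big[e^{\lambda_i(Y_i^t-a_i)}\,\big|\,A_d\big]\le e^{1+2u_i^2-3u_i^2}=e^{1-2i}/\alpha .
$$

By Markov's inequality and the bound $y_+\le e^{\lambda y-1}/\lambda$,

$$
\Pr[Y_i^t>a_i\mid A_d]\le e^{-2i},\qquad \mathbb E[\phi_i^t\mid A_d]\le\sqrt{\Delta_i}\,e^{-2i}/\alpha. \tag{5}
$$

Both bounds also hold without conditioning on $A_d$. Averaging over $\vartheta$ and summing over $i$ gives

$$
\mathbb E[b^t\mid A_d]\le2\sqrt k. \tag{6}
$$

*Variation along an edge.* Fix $st\in E$. Averaging over $\vartheta$ gives $\mathbb E|b^s-b^t|\le\sum_i\mathbb E|\phi_i^s-\phi_i^t|$.

The definition of $Y_i$ uses at most two partitions. The probability that one of them cuts $st$ is at most $5\alpha\ell_{st}/\Delta_i$. By (5), these events contribute at most

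$$
\sum_i\frac{5\alpha\ell_{st}}{\Delta_i}\cdot\frac{2\sqrt{\Delta_i}\,e^{-2i}}\alpha=\frac{10\ell_{st}}{\sqrt k}\sum_i(2e^{-2})^i\le\frac{14\ell_{st}}{\sqrt k}.
$$

Suppose now that the partitions used by $Y_i$ do not cut $st$. If $i<J$, then $\phi_i^s=\phi_i^t$. If $i=J$, then $Y_J^s-Y_J^t=\bar N(s)-\bar N(t)$, so

$$
|\phi_J^s-\phi_J^t|\le\big(|R^s\triangle R^t|+\ell_{st}\big)\big(\mathbf 1[Y_J^s>a_J]+\mathbf 1[Y_J^t>a_J]\big).
$$

The event $d\in R^s\triangle R^t$ depends only on $A_d$. Summing over $d$ and using (5), the right side has expectation at most $4\ell_{st}e^{-2J}\le4\ell_{st}/\sqrt k$. Altogether,

$$
\mathbb E|b^s-b^t|\le18\,\ell_{st}/\sqrt k. \tag{7}
$$

*The trimming.* Introduce $k$ numbered dummy features. Let $\hat R^t$ be $R^t$ together with the $(k-|R^t|)_+$ lowest-numbered dummies. Then $|\hat R^t|\ge k$ and $|\hat R^s\triangle\hat R^t|\le2|R^s\triangle R^t|$.

Order all features and dummies uniformly at random, independently of everything else. Let $B^t$ be the first $b^t$ members of $\hat R^t$, or all of them if there are fewer. Set $S^t=R^t\setminus B^t$. If $|R^t|\ge k$, then $\hat R^t=R^t$, and (4) gives $|S^t|\le k-1$. Otherwise this bound is immediate.

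Given $R$ and $b$, each member of $\hat R^t$ lies in $B^t$ with probability at most $b^t/k$. By (6), $\Pr[d\in R^t\setminus S^t]\le(2/\sqrt k)\Pr[d\in R^t]$.

Finally, $|S^s\triangle S^t|\le|R^s\triangle R^t|+|B^s\triangle B^t|$. Pass from $\hat R^s$ up to $\hat R^s\cup\hat R^t$ and then down to $\hat R^t$, one element at a time, in a sequence that does not depend on the random order. Every set on the way has at least $k$ members. So each step alters the set of the first $b^s$ members with probability at most $b^s/k$, and then in at most two elements. Replacing $b^s$ by $b^t$ at the end alters at most $|b^s-b^t|$ elements. By (6) and (7),

$$
\mathbb E|B^s\triangle B^t|\le\frac4k\,\mathbb E\big[b^s\,|R^s\triangle R^t|\big]+\mathbb E|b^s-b^t|\le\frac{26\,\ell_{st}}{\sqrt k}.\qquad∎
$$

### A.7. Proof of Theorem 2

Since $L(k,h)>1$, a large $C$ makes the claim vacuous for $k<k_0$. The graph is $\alpha$-decomposable for some $\alpha$ with $3\le\alpha=O(\ln h)$. If $\alpha\le k$, apply Lemma 4 and Proposition 1. Otherwise apply Theorem 1. In both cases the loss is $O\big(\sqrt{\ln\min\{\alpha,k\}/k}\big)=O\big(\sqrt{L(k,h)/k}\big)$. ∎

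### A.8. Proof of Lemma 5

No solution, fractional or binary, has gain above $kT$.

Suppose that $\sigma$ strongly satisfies every constraint. The features $(v_j,\sigma(v_j))$ of a constraint $e$ then share one coordinate $\gamma_e$. At a vertex with constraint $e$ and point $x$, select those with $j\in x_{\gamma_e}$. This selects $k$ useful features at each vertex, uses at most $|U|$ features overall, and meets (2) with equality.

For the second claim, take $U=[q]$ and $\Sigma=\Gamma$, with $|\Gamma|\ge q^2/\delta$. Include one constraint on $(1,\dots,q)$ for every $q$-tuple of permutations of $\Gamma$. Any labeling weakly satisfies at most a fraction $q^2/|\Gamma|$ of them, so this is a NO instance.

Set $z_d^t=g_d^t/|\Gamma|$. Each vertex has exactly $k|\Gamma|$ useful features, so its load and its gain both equal $k$. There are $q|\Gamma|$ features, so $\operatorname{glob}(z)\le q=K_G$. Each coordinate contributes $k(1-p)/|\Gamma|$ to the left side of (2). Hence $z$ is feasible. ∎

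### A.9. Proof of Lemma 6

Let $n_e$ count the features of $\mathcal G$ on the variables of $e$. Since $|\mathcal G|\le|U|$ and all variables occur equally often, $\mathbb En_e\le q$. Hence $\nu:=\mathbb EN=p\,\mathbb En_e\le k$, and (3) gives $\mathbb EW=\nu-k+\Lambda\le\Lambda$.

At most a fraction $1/(8k)$ of the constraints have $n_e>8kq$. Independently label each variable $v$ by a uniform $\sigma$ with $(v,\sigma)\in\mathcal G$, or arbitrarily if there is none. A constraint that is not good and has $n_e\le8kq$ is weakly satisfied with probability at least $(8kq)^{-2}$. Such constraints therefore form a fraction at most $\delta(8kq)^2=1/(8k)$. This proves the first two claims.

Let $V^t$ be the set of features of $\mathcal G$ that are useful at $t$. Let $O_i$ be the set of features on the variables of $e$ whose coordinate is owned by $i$. Put

$$
W_i=|(V^t\setminus S^t)\cap O_i|,\qquad Z_i=|(S^t\setminus V^t)\cap O_i|.
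$$

Then $\sum_iW_i=W(t)$, and the local budget gives $\sum_iZ_i\le\Lambda(t)$.

Suppress $t$, and use primes for values at $t^i$. The sets $V$ and $V'$ agree outside $O_i$. Therefore

$$
|(S\triangle S')\cap O_i|\ge|V\triangle V'|-W_i-Z_i-W_i'-Z_i',
$$

$$
|(S\triangle S')\setminus O_i|\ge|(W-W_i)-(W'-W_i')|\ge|W-W'|-W_i-W_i'.
$$

Add these inequalities and apply $\frac12\sum_i\mathbb E$. In the direction that owns its coordinate, a feature changes its usefulness with probability $2p(1-p)$. Using (2), we obtain

$$
k(1-p)\ge\nu(1-p)+I-2\,\mathbb EW-\Lambda .
$$

Substituting $\mathbb EW=\nu-k+\Lambda$ gives $I\le3\Lambda-(1+p)(k-\nu)\le3\Lambda$. ∎

### A.10. Proof of Lemma 7

Write $P_l=\Pr[|\xi|=l]$ and $f_l=\mathbb E[F\mid|\xi|=l]$. Deleting a uniformly chosen 1 from a uniform vector of weight $l$ gives a uniform vector of weight $l-1$. By Jensen's inequality,

$$
p_0\sum_c\mathbb E|\nabla_cF|=\mathbb E\sum_{c:\,\xi_c=1}|\nabla_cF|\ge\sum_{l=1}^nlP_l\,|f_l-f_{l-1}|.
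$$

On the other hand,

$$
f_j-\mathbb EF=\sum_{l=1}^{j}\Pr[|\xi|<l]\,(f_l-f_{l-1})-\sum_{l=j+1}^{n}\Pr[|\xi|\ge l]\,(f_l-f_{l-1}).
$$

The sequence $P_l$ is log-concave. Hence $\Pr[|\xi|\ge l]/(lP_l)$ is nonincreasing in $l$, and

$$
\frac{\Pr[|\xi|<l]}{lP_l}=\frac{1-p_0}{p_0(n-l+1)}\cdot\frac{\Pr[|\xi|\le l-1]}{P_{l-1}}
$$

is nondecreasing in $l$. At $l=j$, both ratios are at most $1/(jP_j)$. So each coefficient in the expansion of $f_j-\mathbb EF$ has absolute value at most $lP_l/(jP_j)$, and the lemma follows. ∎

### A.11. Proof of Theorem 3

We record two facts that are also used in A.12. A subscript $e$ denotes an expectation conditional on the constraint $e$.

First, let $e$ be good, and group the features of $\mathcal G$ on its variables by coordinate. Suppose that there are $n$ groups, of sizes $w_c\ge1$. Each group lies on a single variable, so its members are useful simultaneously. Different groups have different coordinates. Thus

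$$
N=\sum_{c=1}^nw_c\xi_c, \tag{8}
$$

where the $\xi_c$ are independent Bernoulli variables with mean $p$.

Second, for $1\le j\le n-1$ (MacWilliams and Sloane 1977, Chapter 10, Lemma 7),

$$
j\Pr[\operatorname{Bin}(n,p_0)=j]\ge\sqrt{j/8}\;e^{-n\,\mathrm{KL}(j/n\|p_0)}. \tag{9}
$$

The divergence is $\mathrm{KL}(y\|p_0)=\int_{p_0}^y\frac{y-s}{s(1-s)}\,ds$. It is always at most $\frac{(y-p_0)^2}{p_0(1-p_0)}$, and it is at most half of that when $p_0\le y\le\frac12$.

*Choice of a constraint.* Take the Hamming graph with $k$ large. Suppose, for a contradiction, that $\Lambda\le\sqrt k(\sqrt{\ln k}-5)$. By Lemma 6, some good $e$ satisfies

$$
\Lambda_e+\frac{I_e}{3\ln k}\le\Lambda\,\frac{1+1/\ln k}{1-1/(4k)}\le\sqrt k\,(\sqrt{\ln k}-4). \tag{10}
$$

Condition on this $e$. Put $\bar n=np$ and $\bar w=\frac1n\sum_cw_c$, so that $N$ has mean $\nu_e=\bar w\bar n$. By (3), $\nu_e\ge k-\Lambda_e\ge k/2$. The gain at a vertex is at most $k|\xi|$, so also $\bar n\ge1/2$.

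*Variation of the waste.* Let $F(\xi)=\mathbb E[W\mid\xi]$. Redrawing the coordinate of group $c$ changes $\xi_c$ with probability $2p(1-p)$ and leaves the other bits fixed. Conditional on the old and new bit vectors, each of the two vertices is uniform among those with its own bit vector. Jensen's inequality therefore gives

$$
I_e\ge p(1-p)\sum_c\mathbb E|\nabla_cF|.
$$

Choose $j=\lceil\bar n+\Lambda_e/\bar w+\sqrt{\bar n}\rceil$. By (3) and (8),

$$
\mathbb E\big[F\,\big|\,|\xi|=j\big]-\mathbb EF\ge(\bar wj-k)-(\nu_e-k+\Lambda_e)\ge\bar w\sqrt{\bar n}.
$$

Since $\Lambda_e\le\nu_e$ and $\bar n\ge1/2$, we have $j\le6\bar n$. Thus $p\le j/n\le6p\le1/2$. Since $\bar w\sqrt{\bar n}\ge\sqrt{\nu_e}$, inequality (10) gives, for large $k$,

$$
\frac{j-\bar n}{\sqrt{\bar n(1-p)}}\le\frac{\Lambda_e/\sqrt{k-\Lambda_e}+1+\sqrt2}{\sqrt{1-p}}\le\sqrt{\ln k}-1 .
$$

Now apply Lemma 7 and (9), and use $\sqrt j\,\bar w\sqrt{\bar n}\ge\nu_e$:

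$$
I_e\ge(1-p)\frac{\nu_e}{\sqrt8}\,e^{-(\sqrt{\ln k}-1)^2/2}\ge\frac{\sqrt k}{20}\,e^{\sqrt{\ln k}}.
$$

But (10) gives $I_e\le3\sqrt k(\ln k)^{3/2}$, which is a contradiction for large $k$. Hence every feasible solution has $\Lambda>\sqrt k(\sqrt{\ln k}-5)$. Equation (3) and Lemma 5 finish the proof. ∎

### A.12. Proof of Theorem 4

Take the cube graph of dimension $m\le k$. On each component, $N=\sum_{i=1}^mN_i^{\omega_i}$, where $N_i^b$ counts the features of $\mathcal G\cap O_i$ that are useful for the point $x^b$. Put $\Theta=\sum_i|N_i^1-N_i^0|$. We may assume that $\Lambda\le k/8$, since the lower bounds on $\Lambda$ that we prove below are smaller than $k/8$.

*A lower bound on $\mathbb E\Theta$.* By Lemma 6 and Markov's inequality, at least half of the constraints are good and have $\Lambda_e\le k/2$. Condition on one of them, so that $\nu_e\ge k/2$.

By (8), $N_i^1-N_i^0$ is distributed as $\sum_cw_c\epsilon_c\chi_c$. Here the $\epsilon_c$ are uniform signs, the $\chi_c$ are Bernoulli variables with mean $2p(1-p)/m$, and all are independent. Let

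$$
\nu'=\mathbb E\sum_cw_c\chi_c=\frac{2(1-p)\nu_e}m\ge\frac k{2m}\ge\frac12 .
$$

Khintchine's inequality (Szarek 1976) and the Cauchy–Schwarz inequality give

$$
\sqrt2\,\mathbb E|N_i^1-N_i^0|\ge\mathbb E\Big(\sum_cw_c^2\chi_c\Big)^{1/2}\ge\sum_cw_c\,\mathbb E\frac{\chi_c}{\big(1+\sum_{c'\ne c}\chi_{c'}\big)^{1/2}}\ge\frac{\nu'}{\sqrt{1+\nu'}}\ge\sqrt{\frac{\nu'}3}.
$$

The third step uses independence, Jensen's inequality and $\mathbb E\sum_c\chi_c\le\nu'$. Summing over $i$ and averaging over all constraints,

$$
\mathbb E\Theta\ge\tfrac12\sqrt{km/12}\ge\sqrt{km}/7. \tag{11}
$$

*Chains.* Let $m=1$, so that $\Theta=|N(t)-N(t^1)|$. By (3) and Lemma 6,

$$
\mathbb E\Theta\le2\,\mathbb E|N-k|\le2(\mathbb EW+\Lambda)\le4\Lambda .
$$

With (11), this gives $\Lambda\ge\sqrt k/28$. Nothing so far has used the change budget. We may therefore replace the edges by any path through all the vertices and set $K_C=2k(T-1)$, which makes that budget vacuous. The solutions of Lemma 5 remain feasible, so the claim for chains follows.

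*Higher dimensions.* Let $m\ge m_0$, for a large absolute constant $m_0$, and put $j=\lceil m/2+\sqrt{m\ln m}/4\rceil$. Then $j<m$ and

$$
m\,\mathrm{KL}\big(j/m\,\big\|\,\tfrac12\big)\le4(j-m/2)^2/m\le\tfrac12\ln m.
$$

By (9), $j\Pr[\operatorname{Bin}(m,\frac12)=j]\ge\frac14$.

On a fixed component, relabel the two values of each $\omega_i$ so that $N_i^1\ge N_i^0$. The mean of $N$ on the layer $|\omega|=j$ then exceeds its mean on the component by $(j/m-\frac12)\Theta$. By (3), the corresponding difference for $W$ is at least $(j/m-\frac12)\Theta$ minus the mean of $\Lambda(t)$ on the component.

Apply Lemma 7 to $W$ with $p_0=\frac12$, and average over the components. With Lemma 6, this gives

$$
3\Lambda\ge I\ge\frac14\Big(\big(\tfrac jm-\tfrac12\big)\mathbb E\Theta-\Lambda\Big).
$$

By (11), $\Lambda\ge\sqrt{k\ln m}/364$.

Finally, choose $m=\min\{k,\lfloor\log_2(h-1)\rfloor\}$, so that $L(k,h)\le\ln(m+4)$. Every component of the cube graph has fewer than $h$ vertices, so the graph has no $K_h$ minor. If $m\ge m_0$, the last bound and Lemma 5 prove the theorem. If $m<m_0$, then $L(k,h)$ is bounded by an absolute constant, and the result for chains suffices. ∎

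### A.13. Proof of Corollary 1

Let the scaled matrix have smallest eigenvalue $\lambda_-$ and largest eigenvalue $\lambda_+=\kappa\lambda_-$. The eigenvalues of its principal submatrices lie between these two numbers. Hence $g(z)/\lambda_+\le\Psi(z)\le g(z)/\lambda_-$ for every binary $z$, and the output satisfies

$$
\mathbb E\Psi(z)\ge\rho\,\mathrm{OPT}/\lambda_+\ge(\rho/\kappa)\max\Psi.
$$

For the hardness statement, take an instance with gains in $\{0,1\}$. Let every $X^t$ be the $D\times D$ identity matrix, and set $y^t=g^t$ and $\lambda_\delta=0$. Then $\kappa=1$ and $\Psi(z)=g(z)/(1+\lambda_\beta)$. ∎
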